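\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{xspace}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\wthiele}{\textsc{$w$-Thiele}\xspace}
\newcommand{\genthiele}{\textsc{Generalized Thiele}\xspace}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\shift}{shift}
\DeclareMathOperator{\stamp}{stamp}

\title{A Complexity Dichotomy for Proportional Approval Voting\\ on Symmetric Voter-Axis Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proportional Approval Voting (PAV) is NP-hard, but it is tractable if the supporters of each candidate form an interval of a voter axis, and also if each candidate has at most two supporters.
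We classify all restrictions of this kind that survive deleting voters and reversing the axis.
The input comes with an axis, on which voters with equal ballots may share a position.
The approvals of each candidate must spell a word of a fixed language $L\subseteq\{0,1\}^*$ that is closed under subwords and reversal.
We identify seven explicit obstructions, up to exchanging $0$ and $1$.
If $L$ contains one, then PAV is NP-hard and has no fully polynomial randomized approximation scheme unless $\mathrm{NP}=\mathrm{RP}$.
If $L$ contains none, then every Thiele rule with non-increasing weights has such a scheme.
If, in addition, every word of $L$ can be prolonged at both ends within $L$, then an optimal committee can be found in deterministic polynomial time.
For languages with this last property, PAV is therefore either polynomial-time solvable or NP-hard.
The classification yields new tractable domains.
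It also shows that PAV is already NP-hard if each interval of supporters may omit its second position.
\end{abstract}

\section{Introduction}

A Thiele rule elects a committee that maximizes the total satisfaction of the voters, where satisfaction is a concave function of the number of approved committee members.
The best-known example is Proportional Approval Voting (PAV), which has strong proportionality guarantees~\cite{ABC17,LS23} but is NP-hard to compute~\cite{AGG15,SFL16}.
Following Elkind and Lackner~\cite{EL15}, much work has asked which structure in the ballots removes this hardness.

Three positive results restrict the set of supporters of each candidate.
A dynamic program works if these sets are short intervals of a voter axis~\cite{EL15,LS26}.
Linear programming works if they are arbitrary intervals, which is the Voter Interval (VI) domain~\cite{MS26,ALSV26}.
Finally, Lassota and Sornat~\cite{LS26} showed that generalized matching works if they have at most two elements.
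These results were found one at a time.
They leave open whether there are further tractable restrictions, and whether the known ones can be combined or perturbed.

All three restrictions have the same form.
Read the approvals of a candidate along the axis as a word over $\{0,1\}$, and require this word to lie in a fixed language $L$.
VI is the language $0^*1^*0^*$, and the restriction to two supporters is the language of words with at most two ones.
These languages are \emph{hereditary}, since voters may be deleted, and \emph{symmetric}, since the axis may be reversed.
We prove a dichotomy for all hereditary symmetric languages (Theorem~\ref{thm:main}).
Throughout, the axis is part of the input, and voters with equal ballots may share a position on it.

\paragraph{Structural Results.}
The dividing line consists of seven \emph{obstructions} and their complements.
Each obstruction is a list of one or two short patterns.
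Suppose that $L$ contains none of them.
Set aside a constant number of positions at the ends of the axis and a constant number of nested chains of candidates.
Then the supporters, or the opponents, of each remaining candidate form an interval, a pair, or a set of bounded span.
These three kinds can in general be mixed to encode hard problems.
We show that in an obstruction-free language, candidates of incompatible kinds dominate one another wherever they could interact, apart from a part that can be guessed.

\paragraph{Algorithmic Results.}
Call $L$ \emph{extendable} if each of its words can be prolonged at both ends within $L$.
The three languages above are extendable.
For every extendable obstruction-free language, we compute an optimal committee in deterministic polynomial time, even if each voter has a separate Thiele sequence.
For example, intervals may be mixed with arbitrary supporter sets of bounded span and with the complements of both.

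Languages that are not extendable can describe a constant number of exceptional voters with unrestricted ballots.
For these languages, if obstruction-free, we give a fully polynomial randomized approximation scheme (FPRAS), and a randomized exact algorithm for polynomially bounded integer weights.
A deterministic polynomial-time algorithm for PAV on all of them would put Exact Matching in P.

\paragraph{Hardness Results.}
Every obstruction makes PAV NP-hard and rules out an FPRAS unless $\mathrm{NP}=\mathrm{RP}$.
The same holds for every efficiently computable Thiele sequence that decreases by inverse-polynomial gaps.
In particular, the known tractable domains have little room to grow.
PAV is NP-hard if each interval may omit its second position, and also if pairs are mixed with intervals of length three.

\paragraph{Structure of the Paper.}
Section~\ref{sec:prelim} fixes the model and lists the results that we use.
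Section~\ref{sec:structure} states the dichotomy and derives a normal form for obstruction-free elections.
Section~\ref{sec:alg} gives the algorithms, and Section~\ref{sec:hard} the reductions.

\subsection{Related Work}

The closest work is that of Lassota and Sornat~\cite{LS26}.
We use their algorithm for two supporters, and their theorem that some optimal committee is closed under dominance.
Our dynamic program builds on theirs and on those of Elkind and Lackner~\cite{EL15}.

\paragraph{Interval Domains.}
Peters~\cite{Pet18} solved Thiele rules on Candidate Interval profiles by total unimodularity, and Peters and Lackner~\cite{PL20} extended this to a circle of candidates.
VI was settled independently by Manurangsi and Sornat~\cite{MS26} and by Avramidis, Lassota, Schmidt-Kraepelin and Vetta~\cite{ALSV26}.
The latter also solve the Voter-Candidate Interval and linearly consistent domains, and prove hardness for a tree-based domain.
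These further domains, like Candidate Interval, are not defined by one word per candidate and lie outside our classification.
Lemma~\ref{lem:arcs} below is the rounding argument of~\cite{ALSV26}, which uses an observation of Dong et al.~\cite{DBW25}, combined with the treatment of circles in~\cite{PL20}.
Exceptional voters are known as mavericks in the study of nearly single-peaked electorates~\cite{FHH14}.

\paragraph{Matching with Side Constraints.}
The case of two supporters is closely related to minconvex factors of prescribed size~\cite{AS09}.
Exact Matching asks for a perfect matching with a prescribed number of red edges~\cite{PY82}.
It lies in RP~\cite{MVV87} and is not known to lie in P for general graphs.
All randomness in our algorithms enters through an extension of the RP algorithm due to Lassota and Ligthart~\cite{LL25}.

\section{Preliminaries}\label{sec:prelim}

An election has a set $C$ of $m$ candidates, voters $v$ with approval sets $A_v\subseteq C$, and a committee size $k\in[m]=\{1,\dots,m\}$.
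A \emph{Thiele sequence} is a non-increasing sequence of non-negative rationals.
In \genthiele, the input lists the first $m$ terms of a Thiele sequence $w^v$ for each voter.
The task is to find a committee $W\subseteq C$ of size $k$ that maximizes the score $\sum_v\sum_{j=1}^{|A_v\cap W|}w^v_j$.
In \wthiele all voters use one fixed sequence $w$, and PAV is the case $w_j=1/j$.

We call $w$ \emph{strict} if $w_1=1$, the term $w_j$ is computable in time polynomial in $j$, and $w_j-w_{j+1}\ge 1/\mathrm{poly}(j)$.
The PAV sequence is strict.
An FPRAS runs in time polynomial in the input size and $1/\eps$, and with probability at least $2/3$ returns a committee whose score is at least $1-\eps$ times the optimum.

An \emph{axis} distributes the voters over positions $1,\dots,n$, so that no position is empty and voters at the same position have the same ballot.
Let $V_a\subseteq[n]$ be the set of positions that approve candidate $a$.
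The \emph{word} of $a$ is the characteristic vector of $V_a$.
Candidates with the same word are \emph{clones}.

\begin{definition}
For $L\subseteq\{0,1\}^*$, an \emph{$L$-election} is an election, given together with an axis, in which the word of every candidate lies in $L$.
\end{definition}

A \emph{subword} is obtained by deleting letters, not necessarily adjacent ones.
A language $L$ is \emph{hereditary} if it is closed under subwords, and \emph{symmetric} if it is closed under reversal.
It is \emph{extendable} if for every $x\in L$ there are letters $b,b'$ with $bxb'\in L$.
The \emph{complement} of a word or language is obtained by exchanging $0$ and $1$, and we write $\bar b=1-b$.

A \emph{pattern} is a finite string of the symbols $0$, $1$, $0^*$, $1^*$.
It denotes the set of all \emph{subwords} of the words that it matches as a regular expression.
Thus $0^*10^*10^*$ is the set of words with at most two ones.
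We use the following consequence of Higman's lemma~\cite{Hig52}.

\begin{theorem}[see Abdulla et al.~\cite{ACBJ04}]\label{thm:higman}
Every hereditary language over $\{0,1\}$ other than $\{0,1\}^*$ is a finite union of patterns.
\end{theorem}

Let $u_i(W)=|\{a\in W: i\in V_a\}|$.
The score of $W$ equals $\sum_{i}f_i(u_i(W))$ for non-decreasing concave functions $f_i$.
We extend $f_i$ to all integers, with slope $f_i(1)-f_i(0)$ below $0$ and slope $0$ above $m$.
Our algorithms work with this description, in which additive constants are irrelevant.
They use three simple tools.

\emph{Dominance.}
Candidate $a$ \emph{dominates} $g$ if $V_g\subsetneq V_a$.
A committee is \emph{non-dominated} if it contains every candidate that dominates one of its members.
Some optimal committee is non-dominated~\cite{LS26}: take an optimal $W$ that maximizes $\sum_{a\in W}|V_a|$.

\emph{Guessing.}
We \emph{fix} a candidate by electing or rejecting it, removing it, and adjusting $k$ and the arguments of the $f_i$.
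If this agrees with an optimal non-dominated committee $W$, then the rest of $W$ is optimal and non-dominated in the remaining instance.
To \emph{guess} means to try polynomially many possibilities and keep the best committee found.
Suppose that a set of candidates is a union of a constant number of chains under inclusion of the sets $V_a$.
Up to renaming clones, $W$ is determined on this set by its number of members in each chain.
So we can guess $W$ on this set and fix it.
In particular, this applies to a set with a constant number of distinct words.

\emph{Complementing.}
Complement all words, and replace $k$ by $m-k$ and $f_i(u)$ by $f_i(u+u_i(C)-m+k)$.
The new score of $C\setminus W$ equals the old score of $W$.
Moreover, $C\setminus W$ is non-dominated in the new instance if $W$ was in the old one.

Finally, we need two results on matchings.

\begin{theorem}[Lassota and Sornat~\cite{LS26}]\label{thm:pairs}
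\genthiele is solvable in polynomial time if $|V_a|\le2$ for all candidates $a$.
\end{theorem}

\begin{theorem}[Lassota and Ligthart~{\cite[Theorem~3]{LL25}}]\label{thm:LL}
Consider integer linear programs with equality constraints and variable bounds, in which the objective and the matrix are encoded in unary.
Suppose that, outside a fixed number of given rows, every column has $1$-norm at most $2$.
Then an optimal solution can be found in randomized polynomial time.
\end{theorem}

\section{Structure of Obstruction-Free Elections}\label{sec:structure}

\begin{definition}
The \emph{obstructions} are the following seven lists of patterns and their complements.
\[
\begin{array}{ll@{\qquad\qquad}ll}
\mathrm{(O1)} & 0^*101^*0^* & \mathrm{(O5)} & 0^*1^*0^*\ \text{ and }\ 10^*1010^*\\[2pt]
\mathrm{(O2)} & 1^*0^*10^* & \mathrm{(O6)} & 10^*1^*0^*\ \text{ and }\ 01^*0101^*\\[2pt]
\mathrm{(O3)} & 0^*10^*10^*\ \text{ and }\ 0^*1110^* & \mathrm{(O7)} & 10^*10^*10^*\ \text{ and }\ 01^*0001^*\\[2pt]
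\mathrm{(O4)} & 0^*10^*10^*\ \text{ and }\ 1^*0^*1^* & &
\end{array}
\]
The complement of a list consists of the complements of all its patterns.
A language \emph{contains} an obstruction if every pattern on the list is a subset of it.
\end{definition}

\begin{theorem}\label{thm:main}
Let $L$ be a fixed hereditary symmetric language.
\begin{enumerate}
\item[(a)] If $L$ contains an obstruction and $w$ is strict, then \wthiele on $L$-elections is NP-hard and has no FPRAS unless $\mathrm{NP}=\mathrm{RP}$.
\item[(b)] If $L$ contains no obstruction, then \genthiele on $L$-elections has an FPRAS. For integer weights encoded in unary, it is solvable exactly in randomized polynomial time.
\item[(c)] If $L$ contains no obstruction and is extendable, then \genthiele on $L$-elections is solvable in deterministic polynomial time.
\end{enumerate}
\end{theorem}

The degrees of the polynomials depend on $L$.
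Until Section~\ref{sec:hard}, let $L$ be hereditary, symmetric and obstruction-free.
The complement of $L$ has the same properties.

Write $L$ as a finite union of patterns $x_0\,b_1^*\,x_1\cdots b_s^*\,x_s$, with letters $b_j$ and words $x_j$.
The patterns $bb^*$, $b^*b$ and $b^*b^*$ all equal $b^*$.
So we may assume that no star is adjacent to another occurrence, starred or not, of its own letter.
For $s\ge1$, the \emph{core} of the pattern is $b_1^*x_1\cdots b_s^*$.

\begin{lemma}\label{lem:cores}
Every core has one of the following forms, where $b$ is a letter and $x$ is a word:
\[
\text{step: } b^* \text{ or } b^*x\bar b^*,\qquad
\text{local: } b^*xb^*,\qquad
\text{arc: } b^*\bar b^*b^*,\qquad
\text{pair: } b^*\bar b\,b^*\bar b\,b^*.
\]
Arc cores and pair cores do not both occur.
\end{lemma}
\begin{proof}
Cores with at most two stars are step or local.
Consider three consecutive stars.
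After complementing, we may write them as $b^*\,x\,0^*\,x'\,b'^*$.

If $b=b'=0$, then $x$ and $x'$ are non-empty and begin and end with $1$.
If one of them has two ones, then $L$ contains $0^*110^*10^*$ or its reverse, and hence (O3).
So $x=x'=1$.

If $b=1$ and $b'=0$, then $x'$ contains a one, which gives (O2).
The case $b=0$, $b'=1$ is the reverse of this.

If $b=b'=1$ and $x$ is non-empty, then $x$ begins with $0$ and ends with $1$.
This gives $1^*010^*1^*$, the complement of (O1).
So $x$ is empty, and by symmetry so is $x'$.

Thus any three consecutive stars form a pair core or an arc core.
Four consecutive stars would give $0^*10^*10^*10^*$ or $1^*0^*1^*0^*$, up to complement.
These contain (O3) and (O2), respectively.
Finally, a pair core together with an arc core contains (O3) or (O4), up to complement.
\end{proof}

Fix $\ell\ge2$ that bounds the lengths of all words $x_j$ in the patterns of $L$.

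\begin{definition}
In a \emph{signed instance}, the positions are split into a \emph{border} $B$ of constant size and an \emph{interior}, numbered $1,\dots,N$.
Each candidate $a$ has a sign $\sigma_a\in\{+1,-1\}$ and a \emph{trace} $T_a\subseteq[N]$.
Its set of interior supporters is $T_a$ if it is positive, and $[N]\setminus T_a$ if it is negative.
Its approvals on the border are arbitrary.

A candidate is \emph{short} if its trace lies within $\ell$ consecutive positions, and \emph{long} otherwise.
It is \emph{gapped} if its trace is not an interval, and \emph{heavy} if its trace has at least three elements.
\end{definition}

Complementing a signed instance flips the signs and keeps the traces.
The next theorem contains everything that the algorithms need to know about $L$.

\begin{theorem}\label{thm:normal}
After guessing and fixing some candidates, an $L$-election becomes a signed instance in which clones have equal signs, and in which $B=\emptyset$ if $L$ is extendable.
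Moreover, one of the following conditions holds both for this instance and for its complement.
\begin{enumerate}
\item[(A)] Every gapped candidate is short. A gapped positive candidate $g$ is dominated by every long candidate, and every gapped negative candidate, that is approved throughout $T_g$.
\item[(B)] For each sign, the candidates of that sign are all short, or none of them is heavy. A long positive candidate is dominated by every heavy negative candidate with a disjoint trace.
\end{enumerate}
\end{theorem}
\begin{proof}
If $n\le5\ell$, we guess the whole committee, so let $n>5\ell$.
Deleting the first $\ell$ and the last $\ell$ letters from a word of a pattern leaves a word of its core.
If $L$ is extendable, then every word of $L$ arises by such a deletion.
In this case we replace all patterns by their cores and put $B=\emptyset$.
Otherwise, let $B$ consist of the first $\ell$ and the last $\ell$ positions.
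Assign to each candidate a pattern that contains its word, using the same pattern for clones.
The interior part of the word then lies in the core.

Call a candidate a \emph{step} if its interior word is $b^ix\bar b^j$ with $|x|=\ell$ and $i,j\ge0$.
This includes all candidates with a step core.
Steps that agree in $b$, $x$, $i\bmod\ell$ and the border letters form a chain.
So we can guess and fix all steps.

Each remaining candidate $a$ has a local, arc or pair core that begins and ends with $b^*$ for some letter $b$.
Make $a$ positive if $b=0$ and negative if $b=1$.
Its trace is the set of interior positions with the letter $\bar b$.
Call $a$ \emph{clean} if all its border letters equal $b$.
We claim:
\begin{itemize}
\item[($*$)] If $a$ is not clean, and its core is local or arc or $|T_a|=2$, then $L$ contains the pattern $\bar bP$, where $P$ is the core of $a$ or its reverse.
\end{itemize}
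If $x_0$ or $x_s$ is non-empty, then it contains $\bar b$, and ($*$) follows by symmetry of $L$.
Otherwise the whole word of $a$ lies in the core and has a letter $\bar b$ on the border.
For a local or arc core, this makes $a$ a step.
For a pair core, it gives $|T_a|\le1$.
Both are excluded, which proves ($*$).

To show below that $a$ dominates a positive candidate $g$, only the border needs attention.
Indeed, inclusion on the interior is assumed, and the two are not clones because their signs or traces differ.
Inclusion on the border holds if $g$ is clean, or if $a$ is negative and clean.

Suppose that there is an arc core.
Then there is no pair core, so gapped candidates have local cores and are short, and long candidates have arc cores.
Let $g$ be gapped, positive and not clean.
By ($*$), $L$ contains $10^*1010^*$.
Since (O5) is absent, all arc cores equal $1^*0^*1^*$, so all long candidates are negative.
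A long candidate that is not clean would give $01^*0^*1^*$, and thus the complement of (O6).
A gapped negative candidate that is not clean would give $01^*0101^*$, and thus the complement of (O5).
This proves (A).

Suppose that there is no arc core.
Then long candidates have pair cores and traces of size two, and heavy candidates have local cores.
A long and a heavy candidate of the same sign would give (O3) or its complement.
If a long positive candidate and a heavy negative candidate are both not clean, then ($*$) gives (O7).
This proves (B).

The same arguments apply to the complemented language and instance.
\end{proof}

\section{Algorithms on Obstruction-Free Domains}\label{sec:alg}

We first give three subroutines, and then combine them using Theorem~\ref{thm:normal}.
We say that the weights are \emph{small} if the slopes of all $f_i$ are integers of polynomial magnitude.
Each randomized subroutine is repeated often enough that all of its polynomially many calls succeed with high probability.

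\subsection{Three Subroutines}

\begin{lemma}\label{lem:arcs}
If every $V_a$ is an interval or the complement of an interval, then an optimal committee can be found in polynomial time.
\end{lemma}
\begin{proof}
Interpolate the $f_i$ linearly and put $u_i(x)=\sum_{a:\,i\in V_a}x_a$.
Maximizing $\sum_if_i(u_i(x))$ over $x\in[0,1]^C$ with $\sum_ax_a=k$ is a linear program.
Rank the candidates from $1$ to $m$ by non-decreasing $|V_a|$.
Among the optimal solutions, compute one that maximizes $\sum_a\mathrm{rank}(a)x_a$.
Let $F$ be the set of candidates with $0<x_a<1$.
No two of them have nested or equal supporter sets, as we could shift weight to the one of higher rank.

Assume $F\ne\emptyset$.
Then $|F|\ge2$, so the sets $V_a$ with $a\in F$ are proper non-empty arcs of the cycle $1,\dots,n$ with distinct starting points.
Order $F$ cyclically by these points.
Suppose that $i\in V_a$ and that $V_g$ starts between the start of $V_a$ and $i$.
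Then $i\in V_g$, since otherwise $V_g\subseteq V_a$.
So each position approves a cyclic interval of $F$.

Consider the polytope of all $x'\in[0,1]^C$ that agree with $x$ outside $F$ and satisfy $\sum_ax'_a=k$ and $\lfloor u_i(x)\rfloor\le u_i(x')\le\lceil u_i(x)\rceil$ for all $i$.
Subtract each row that wraps around from the cardinality row.
This gives a matrix with consecutive ones in every row, so the polytope is integral.
It contains $x$, and the objective is affine on it.
An optimal vertex is therefore an optimal committee.
\end{proof}

\begin{lemma}\label{lem:matching}
Consider a signed instance with small weights that has no gapped candidate or no heavy candidate.
A best committee with prescribed numbers of positive and negative members can be found in randomized polynomial time.
\end{lemma}
\begin{proof}
Let $h$ be the prescribed number of negative members.
Use binary variables $x_a$ for the candidates, and $z_{i,j}$ for the positions $i$ and $j\in[m]$.
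Maximize $\sum_{i,j}(f_i(j)-f_i(j-1))z_{i,j}$ subject to the two prescribed cardinalities and
\[
\sum_jz_{i,j}-\sum_{a:\,i\in T_a}\sigma_ax_a=h\quad(i\in[N]),
\qquad\qquad
\sum_jz_{i,j}-\sum_{a:\,i\in V_a}x_a=0\quad(i\in B).
\]
By concavity, this program models the problem.
If no candidate is heavy, then each column has at most two non-zero entries, each $\pm1$, in the interior rows.
If no candidate is gapped, the same holds after each interior row $i\ge2$ is replaced by the difference of rows $i$ and $i-1$.
There are only $|B|+2$ other rows, so Theorem~\ref{thm:LL} applies.
\end{proof}

The third subroutine is a dynamic program that cuts the axis at elected short candidates.
A candidate $a$ \emph{starts} at $\min T_a$, or at $1$ if its trace is empty.
It \emph{crosses} $p$ if it starts before $p$ and its trace contains a position $i\ge p+\ell-1$.
Let $F_p$ be the set of candidates that cross $p$.
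All of them are long.

\begin{lemma}\label{lem:dp}
Consider a signed instance in which some short candidates are marked as \emph{special}.
Suppose that some optimal committee $W$ contains $F_p$ whenever a special member of $W$ starts at $p$.
Then an optimal committee can be found in polynomial time, using an oracle for the following task.
Given a set of non-special candidates and non-decreasing concave functions, find a best subset with prescribed numbers of positive and negative members.
If the weights are small, then so are those passed to the oracle.
\end{lemma}
\begin{proof}
Guess the number $h$ of negative members of $W$.
For $D\subseteq C$, put $d_i(D)=\sum_{a\in D:\,i\in T_a}\sigma_a$ for interior $i$, and $d_i(D)=u_i(D)$ for $i\in B$.
For interior $i$, the count $u_i(D)$ equals $d_i(D)$ plus the number of negative members of $D$.

A \emph{state} is a tuple $(p,k',h',y)$ with $p\in[N+1]$ and $0\le h'\le k'\le k$.
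The integer vector $y$ is indexed by $B\cup\{p,\dots,N\}$, has entries in $[-m,m]$, and satisfies $y_i=d_i(F_p)$ for all interior $i\ge p+\ell-1$.
Fewer than $|B|+\ell$ of its entries are free, so there are polynomially many states.

A \emph{transition} from $(p,k',h',y)$ to $(q,k'',h'',y')$, where $p<q$, is a set $D$ of candidates starting in $[p,q-1]$ such that
\begin{enumerate}
\item[(i)] $D$ has $k''-k'$ members, of which $h''-h'$ are negative;
\item[(ii)] all special members of $D$ start at $p$;
\item[(iii)] $y_i+d_i(D)\ge y'_i$ for all $i\in B\cup\{q,\dots,N\}$.
\end{enumerate}
Its gain is $\sum_{i=p}^{q-1}f_i(h+y_i+d_i(D))$.
We look for a path from $(1,0,0,\mathbf0)$ to a state $(N+1,k,h,y)$ of maximum value, where the value is the total gain plus $\sum_{i\in B}f_i(y_i)$.

Along any path, (iii) shows by induction that $y_i$ is a lower bound on $d_i$ of the union of the sets chosen so far.
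Candidates that start at $q$ or later do not affect $d_i$ for interior $i<q$.
Hence the union of all sets on the path is a committee of size $k$, with $h$ negative members, whose score is at least the value of the path.

Conversely, let $p$ range over $1$, $N+1$ and the starts of the special members of $W$.
Let $W_p$ consist of the members of $W$ that start before $p$.
We have $F_p\subseteq W_p$, since $F_1=F_{N+1}=\emptyset$.
Therefore $d_i(W_p)=d_i(F_p)$ for all interior $i\ge p+\ell-1$.
So the two cardinalities of $W_p$ and the numbers $d_i(W_p)$ form a state.
These states lie on a path whose value is the score of $W$.

It remains to find a best transition between two given states.
The special candidates that start at $p$ have a constant number of combinations of sign, trace and border letters.
We enumerate how many of each combination belong to $D$.
The rest of $D$ is non-special and has prescribed numbers of positive and negative members.
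On this rest, $d_i$ and $u_i$ differ by a known constant.
Thus the gain is a sum of non-decreasing concave functions of the $u_i$, and (iii) consists of bounds $u_i\ge\beta_i$.
We enforce each bound by adding the non-decreasing concave function $K\min\{u_i-\beta_i,0\}$.
Here $K=nmU+1$, where $U$ is the largest slope of the $f_i$, so $K$ exceeds the range of the gain.
One oracle call now finds a best completion or shows that there is none.
\end{proof}

If all candidates are short, we can mark all of them as special.
Then every $F_p$ is empty and no oracle is needed.

\begin{corollary}\label{cor:short}
Signed instances without long candidates are solvable in deterministic polynomial time.
\end{corollary}

\subsection{Combining the Subroutines}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b) and (c)]
We first give an exact algorithm, assuming that $L$ is extendable or that the weights are small.
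It uses no randomness if $L$ is extendable.
Apply Theorem~\ref{thm:normal}, and let $W$ be an optimal non-dominated committee.
If $L$ is extendable, then $B=\emptyset$, and so
\begin{equation}\label{eq:dom}
\text{a negative candidate dominates every positive candidate with a disjoint trace.}
\end{equation}
Whenever we use Lemma~\ref{lem:matching} directly, we guess the number of negative members.

\medskip\noindent\emph{Case (A).}
Guess whether $W$ contains all gapped negative candidates and no gapped positive one.
If so, fix the gapped candidates.
Then apply Lemma~\ref{lem:arcs} if $L$ is extendable, and Lemma~\ref{lem:matching} otherwise.

If not, then after complementing if necessary, $W$ contains a gapped positive candidate $g$.
Guess $g$, and let $X\supseteq T_g$ be a set of $\ell$ consecutive interior positions.
Elect all candidates that dominate $g$.
The short candidates whose trace meets $X$ have a constant number of distinct words, so guess and fix them.
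By (A), all remaining gapped candidates are positive, and no remaining long candidate is approved throughout $X$.
If $L$ is extendable, then by~\eqref{eq:dom} no short negative candidate remains.

Move $X$ to the border, and renumber the interior cyclically, beginning just after $X$.
Each remaining short trace lies on one side of $X$, so it is only translated.
The old interior supporters of a long candidate form a cyclic interval that misses a position of $X$.
Its new interior supporters therefore form an interval.
Declare such a candidate positive, with this interval as its trace.

Mark the gapped candidates as special.
Let $g'\in W$ be special with start $p$, and let $a\in F_p$.
Then $a$ was long before the renumbering, and it is now approved on all of $[p,p+\ell-1]\supseteq T_{g'}$.
By (A), $a$ dominates $g'$, so $a\in W$.
Hence Lemma~\ref{lem:dp} applies.

For small weights, Lemma~\ref{lem:matching} provides the oracle.
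If $L$ is extendable, then all remaining candidates are positive.
On the original axis, the supporters of each non-special candidate form an interval or the complement of one.
So Lemma~\ref{lem:arcs} provides the oracle.

\medskip\noindent\emph{Case (B), with $L$ extendable.}
Guess whether $W$ contains no positive candidate, contains all negative candidates, or neither.
In the first two cases, fix all candidates of that sign.
The remaining candidates have a common sign, and either all are short or none is heavy.
We use Corollary~\ref{cor:short}, or Theorem~\ref{thm:pairs} after complementing if necessary.

In the third case, guess a positive $a\in W$ and a negative $g\notin W$.
By~\eqref{eq:dom}, $W$ contains all negative candidates whose trace misses $T_a$, and no positive candidate whose trace misses $T_g$.
Fix these candidates.
Every remaining trace meets $T_a\cup T_g$, a set of at most $2\ell$ positions.
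Move this set to the border, keeping the order of the other positions.
Short traces stay short, and each long trace had two elements and loses at least one.
So Corollary~\ref{cor:short} applies.

\medskip\noindent\emph{Case (B), with small weights.}
Guess whether $W$ contains a long candidate.
If it does not, reject all long candidates and use Corollary~\ref{cor:short}.
Otherwise guess a long $a\in W$.
After complementing if necessary, $a$ is positive.
By (B), we have $|T_a|=2$, and all heavy candidates are negative and short.
Those whose trace misses $T_a$ dominate $a$, so we elect them.
The others have a constant number of distinct words, so we guess and fix them.
No heavy candidate remains, and Lemma~\ref{lem:matching} applies.

\medskip\noindent\emph{The FPRAS.}
Set $f_i=0$ at positions that approve nobody, and let $\omega=\max_i(f_i(1)-f_i(0))$.
The optimal score is at least $\omega$, and we may assume $\omega>0$.
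Round every slope down to a multiple of $\eps\omega/(nk)$.
This preserves monotonicity and concavity, and it lowers the score of any committee by at most $\eps\omega$.
After scaling, the slopes are integers of size at most $nk/\eps$, and we run the exact algorithm.
\end{proof}

\begin{corollary}\label{cor:examples}
Fix $d\in\mathbb N$, and let the axis be given.
\genthiele is solvable in polynomial time in each of the following cases.
\begin{enumerate}
\item For every candidate $a$, the set $V_a$ or its complement is an interval or lies within $d$ consecutive positions.
\item For every candidate $a$, the set $V_a$ or its complement has at most two elements.
\end{enumerate}
It has an FPRAS if every $V_a$ becomes an interval after $d$ given positions are deleted.
\end{corollary}
\begin{proof}
The first two conditions define hereditary, symmetric and extendable languages.
For the third, move the $d$ positions to the front.
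Use the language of all words $\alpha y\beta$ with $|\alpha|,|\beta|\le d$ and $y\in0^*1^*0^*$.
For each of the three languages, every obstruction has a pattern that yields a word outside the language when all stars are replaced by long runs.
\end{proof}

\section{Hardness of the Obstructions}\label{sec:hard}

All reductions pass through one feasibility problem.

\begin{definition}
A \emph{target system} consists of $n$ positions, candidates $a$ with sets $V_a\subseteq[n]$, and a size $k$.
Each position $i$ has a positive integer \emph{price} $\lambda_i$, encoded in unary, and a \emph{target} $Z_i$, which consists of one integer or two consecutive integers.
All candidates must have the same total price $\sum_{i\in V_a}\lambda_i$.
A \emph{solution} is a committee $W$ of size $k$ with $u_i(W)\in Z_i$ for all $i$.
\end{definition}

We may assume that $1\le k\le m$ and $Z_i\subseteq\{0,\dots,k\}$, after trimming the targets and deciding trivial systems directly.

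\begin{lemma}\label{lem:target}
Let $w$ be strict.
From a target system, one can construct in polynomial time an election with the same candidate words and a polynomially bounded threshold $\Theta$ with the following property.
Solutions have score at least $\Theta$, and all other committees of size $k$ have score at most $\Theta-1$.
\end{lemma}
\begin{proof}
Put $H(u)=w_1+\dots+w_u$, $w_0=2$, and $\gamma=\min_{0\le j\le k+1}(w_j-w_{j+1})$.
Let $s_i=w_{b+1}$ if $Z_i=\{b,b+1\}$, and $s_i=(w_b+w_{b+1})/2$ if $Z_i=\{b\}$.
Then $\gamma\le s_i\le2$.
The function $\varphi_i(u)=H(u)/s_i-u$ satisfies $\varphi_i(u)-\varphi_i(u-1)=(w_u-s_i)/s_i$.
So on the non-negative integers it attains its maximum $\varphi_i^*$ exactly on $Z_i$, and is at least $\gamma/4$ smaller elsewhere.

Let $P$ be the common price of the candidates.
Every committee of size $k$ satisfies $\sum_i\lambda_iu_i(W)=kP$, and hence
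\begin{equation}\label{eq:ideal}
\sum_i\frac{\lambda_i}{s_i}H(u_i(W))=kP+\sum_i\lambda_i\varphi_i(u_i(W)).
\end{equation}
This equals $\theta=kP+\sum_i\lambda_i\varphi_i^*$ for solutions, and is at most $\theta-\gamma/4$ otherwise.

Let $M=\lceil8nk/\gamma\rceil$, and place $\lceil M\lambda_i/s_i\rceil$ voters at position $i$.
These numbers are polynomially bounded.
The score of a committee exceeds $M$ times the quantity~\eqref{eq:ideal} by an amount between $0$ and $nk$.
So $\Theta=M\theta$ works.
\end{proof}

An FPRAS with an inverse-polynomial $\eps$ would find a solution, if one exists, with probability at least $2/3$, and solutions can be verified.
Also, complementing all words and replacing $Z_i$ by $k-Z_i$ gives a target system with the same solutions.
To prove Theorem~\ref{thm:main}(a), it therefore suffices to prove the following for each of (O1)--(O7).
Solvability is NP-hard for target systems whose words lie in the listed patterns or their reverses.

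\subsection{Obstructions That Link Distant Positions}

\begin{lemma}\label{lem:x3c}
Solvability of target systems is NP-hard for each of (O2), (O3), (O4) and (O7).
\end{lemma}
\begin{proof}
We reduce from Exact Cover by 3-Sets~\cite{GJ79}, with elements $1,\dots,3q$ and sets $S_1,\dots,S_t$, where $t\ge q\ge1$.
There is a position for each element.
For each $j$ there is a \emph{block} of three consecutive positions $(j,e)$ with $e\in S_j$.
For each position $(j,e)$ there is a candidate, the \emph{link} $(j,e)$, which is approved there and at no other block position.
All other candidates are \emph{switches}.

The three positions of a block will approve the same switches and have the same one-element target.
So a solution elects all or none of the links of each block.
The remaining targets will force exactly one link per element.
Hence every solution yields an exact cover.
Conversely, given an exact cover $J\subseteq[t]$, we elect the links of the blocks in $J$ and the switches named below.
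We write a one-element target as a number.

\smallskip\noindent\emph{(O3).}
The blocks come first and the elements last.
Link $(j,e)$ is approved at $(j,e)$ and $e$.
Switch $j$ is approved on block $j$.
Block positions have price $1$ and elements have price $2$.
All targets are $1$, and $k=2q+t$.
Given $J$, elect the switches $j\notin J$.

\smallskip\noindent\emph{(O7).}
Put an extra position $0$ in front of the blocks and the elements.
Link $(j,e)$ is approved at $0$, $(j,e)$ and $e$.
Switch $j$ is approved everywhere except at $0$ and on block $j$.
Position $0$ has price $3t+3q-5$, and all others have price $1$.
Let $k=4q$.
The targets are $3q$ at position $0$, $q$ on the blocks, and $q+1$ on the elements.
A solution has $3q$ links and $q$ switches, so it has one link per element.
Given $J$, elect the switches $j\in J$.

\smallskip\noindent\emph{(O4).}
The order is blocks, elements, and then extra positions $r_1,\dots,r_t$.
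The links are as for (O3).
For each $j$, switch $D_j$ is approved on blocks $1,\dots,j$ and at $r_{j+1},\dots,r_t$.
Switch $D'_j$ is approved on blocks $1,\dots,j-1$ and at $r_j,\dots,r_t$.
The prices are $1$ on the blocks, $3t-1$ on the elements, and $3$ on the extra positions, so every candidate has price $3t$.
Let $k=3q+t$.
The targets are $t-j+1$ on block $j$, $1$ on the elements, and $\{j-1,j\}$ at $r_j$.
Given $J$, elect $D'_j$ for $j\in J$ and $D_j$ for $j\notin J$.

\smallskip\noindent\emph{(O2).}
The order is elements, one private position for each of $2t$ switches, and then blocks.
Link $(j,e)$ is approved at the elements $1,\dots,e$ and at $(j,e)$, so its word lies in $1^*0^*10^*$.
Switch $D_j$ is approved at its private position and on blocks $j,\dots,t$.
Switch $D'_j$ is approved at its private position and on blocks $j+1,\dots,t$.
The words of the switches lie in the reversed pattern.

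Position $(j,e)$ has price $3q+1-e$.
Element $1$ has price $9qt$, and the other elements have price $1$.
Every link then has price $9qt+3q$.
All blocks together have price at most $9qt$, so positive private prices bring every switch to the same total.
Let $k=3q+t$.
The targets are $3q-e+1$ at element $e$, $\{0,1\}$ at private positions, and $j$ on block $j$.
Differences of consecutive element targets force one link per element.
Given $J$, elect $D'_j$ for $j\in J$ and $D_j$ for $j\notin J$.
\end{proof}

\subsection{Obstructions That Perturb Intervals}

Intervals of equal price cannot be strictly nested, so they cannot connect positions in an arbitrary way.
Instead, we use intervals of equal length to carry a list of registers along the axis.
The perturbed candidates then compute on these registers.

Fix $\pi=(1,-2,1)$ or $\pi=(1,-1,1,-1)$.
A \emph{$\pi$-program} acts on integer registers $1,\dots,\rho$, which are initially zero.
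It is a sequence of instructions of three kinds, where $\eta\in\{+1,-1\}$.
\begin{itemize}
\item $\shift(i,\eta)$ either does nothing or adds $\eta\cdot(1,-1)$ to registers $i,i+1$.
\item $\stamp(i,\eta)$ either does nothing or adds $\eta\pi$ to the consecutive registers starting at $i$.
\item A \emph{test} changes nothing and prescribes the values, in unary, of some registers.
\end{itemize}
The last instruction tests all registers.
A run is \emph{accepting} if it passes all tests.

\begin{lemma}\label{lem:program}
For both choices of $\pi$, it is NP-hard to decide whether a $\pi$-program has an accepting run.
\end{lemma}
\begin{proof}
We reduce from 3-Dimensional Matching~\cite{GJ79}, with classes $X_1,X_2,X_3$ of size $q$.
Registers $10,20,30,\dots$ are \emph{stores}.
There is one store for each element, and one spare store if $\pi$ has four entries.
All other registers are \emph{scratch} registers.

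We first build a \emph{hop} over a store $s$.
If registers $s+1$ and $s+2$ are zero beforehand, the hop has exactly two possible effects.
It does nothing, or it moves the amount $\eta$ from register $s-1$ to register $s+3$.

For $\pi=(1,-1,1,-1)$, execute $\stamp(s-1,-\eta)$, $\shift(s,-\eta)$ and $\shift(s+2,-\eta)$.
Then test that registers $s+1$ and $s+2$ are zero.
The test forces all or none of the three instructions to act.
Together they add $\eta\cdot(-1,0,0,0,1)$ to registers $s-1,\dots,s+3$.

For $\pi=(1,-2,1)$, execute $\stamp(s-1,-\eta)$ and $\stamp(s+1,\eta)$, and test that register $s+1$ is zero.
So far this adds $\eta y\cdot(-1,2,0,-2,1)$ for some $y\in\{0,1\}$.
Now execute $\shift(s,-\eta)$ twice and $\shift(s+1,-\eta)$ twice, and test that registers $s+1$ and $s+2$ are zero.
Exactly $2y$ shifts of each kind must act, and the total effect is $\eta y\cdot(-1,0,0,0,1)$.

Next we build a \emph{send} of $\eta$ from a register $i\le4$ to a store $s$.
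It is used only when all scratch registers to the right of $i$ are zero.
Go from $i$ to $s$ by instructions $\shift(\cdot,-\eta)$, hopping over the stores on the way.
Then test that all scratch registers to the right of $i$ are zero.
The test forces all or none of the stages to act.
So a send either does nothing or moves $\eta$ from $i$ to $s$.

For each triple, execute $\stamp(1,+1)$.
This writes $y\pi$ into the first registers, where $y\in\{0,1\}$ says whether the triple is selected.
Then treat the entries $\pi_i$ from last to first.
Execute $|\pi_i|$ sends of $\operatorname{sign}(\pi_i)$ from register $i$ to the store of the $i$-th element of the triple, or to the spare store if $i=4$.
After these sends, test that register $i$ is zero.
The net effect is to add $y\pi_i$ to the $i$-th of these stores and to leave all scratch registers zero.

The final test requires the value $\pi_i$ in the store of each element of $X_i$, the value $-q$ in the spare store, and zero elsewhere.
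It is passed exactly if the selected triples form a perfect matching.
\end{proof}

\begin{lemma}\label{lem:intervals}
Solvability of target systems is NP-hard for each of (O1), (O5) and (O6).
\end{lemma}
\begin{proof}
We use $\pi=(1,-2,1)$ for (O1), and $\pi=(1,-1,1,-1)$ for (O5) and (O6).
Take a program from the proof of Lemma~\ref{lem:program}, with $\rho\ge10$ registers and $\tau\ge2$ instructions, of which $h\ge1$ are stamps.
Create positions $(t,i)\in[\tau]\times[\rho]$ in lexicographic order.
We refer to the positions with first coordinate $t$ as row $t$.

\smallskip\noindent\emph{Registers.}
Let $R=2\tau+1$.
If instruction $t$ does not test register $i$, put $o_{t,i}=R$ and create $2R$ clones, the \emph{carriers} of $(t,i)$.
They are approved on the $\rho$ consecutive positions starting at $(t,i)$, which exist because $t<\tau$.
If instruction $t$ requires the value $\alpha$ in register $i$, put $o_{t,i}=-\alpha$ and create no carriers.

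For a committee, let $x_{t,i}$ be the number of elected carriers of $(t,i)$, and put $r_{t,i}=x_{t,i}-o_{t,i}$.
All these quantities are zero for $t=0$.
We interpret the vector $r_t$ as the register contents after instruction $t$.
It automatically has the values prescribed by the tests.
The elected carriers contribute to position $(t,i)$ the amount
\[
\sum_{j\le i}x_{t,j}+\sum_{j>i}x_{t-1,j}=\beta_{t,i}+\delta_{t,i}.
\]
Here $\beta_{t,i}=\sum_{j\le i}o_{t,j}+\sum_{j>i}o_{t-1,j}$ is a constant, and
\[
\delta_{t,i}=\sum_{j\le i}(r_{t,j}-r_{t-1,j})+\sum_{j=1}^{\rho}r_{t-1,j}.
\]
Let $p_t\in\mathbb Z^\rho$ list the prefix sums of the vector that instruction $t$ may add, with $p_t=0$ for tests.
We have $p_{t,\rho}=0$ and $\delta_{t,\rho}=\sum_jr_{t,j}$.
By induction on $t$, the sequence $(r_t)$ is therefore an accepting run if and only if
\begin{equation}\label{eq:run}
\delta_t\in\{0,p_t\}\qquad\text{for all }t\in[\tau].
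\end{equation}

In an accepting run, all register values have absolute value at most $2\tau$ and sum to zero at each time.
So the run is realized by electing between $1$ and $2R-1$ carriers wherever carriers exist.
Their total number is $k_0=\sum_{t,i}o_{t,i}$.

\smallskip\noindent\emph{Instructions.}
If instruction $t$ is a test or a shift, then $p_t$ has at most one non-zero entry, which is $\pm1$.
So the targets $\{\beta_{t,i},\beta_{t,i}+p_{t,i}\}$ express~\eqref{eq:run} for this $t$.
Put $\Pi_t=0$ in this case.

If instruction $t$ is $\stamp(i,\eta)$, then $p_t=\eta\Pi_t$.
Here $\Pi_t=\mathbf e_i-\mathbf e_{i+1}$ for (O1), and $\Pi_t=\mathbf e_i+\mathbf e_{i+2}$ for (O5) and (O6), where the $\mathbf e_i$ are unit vectors.
We will provide a free choice $z_t\in\{0,1\}$ that adds $z_t\Pi_t$ to the counts in row $t$.
The one-element targets of this row are the entries of $\beta_t+\Pi_t$ if $\eta=+1$, and those of $\beta_t$ if $\eta=-1$.
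They say that $\delta_t=(1-z_t)\Pi_t$ or $\delta_t=-z_t\Pi_t$, respectively.
So they can be met for some $z_t$ exactly if~\eqref{eq:run} holds for $t$.

It remains to implement $z_t$ and to choose $k$ and the prices.

\smallskip\noindent\emph{(O1).}
For each instruction $t$ of the form $\stamp(i,\eta)$, add a \emph{marker}.
It is a copy of a carrier of $(t,i+1)$ whose approval at $(t,i+1)$ is moved to $(t,i)$.
Its word lies in $0^*101^*0^*$, as do those of the carriers.
Let $z_t$ indicate that the marker is elected, and count an elected marker in $x_{t,i+1}$.
Compared with a carrier, it adds exactly $\Pi_t$ to row $t$.
Every value of $x_{t,i+1}$ between $1$ and $2R-1$ can be realized with or without it.
Let $k=k_0$.
Every candidate is approved at $\rho$ positions, so all prices can be $1$.

\smallskip\noindent\emph{(O5).}
Put an extra position $0$ in front, and append one private position for each stamp.
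For each instruction $t$ of the form $\stamp(i,\eta)$, add two candidates.
The \emph{marker} is approved at $0$, $(t,i)$ and $(t,i+2)$.
The \emph{filler} is approved at $0$ and at the private position.
Both words lie in $10^*1010^*$, and the carriers lie in $0^*1^*0^*$.
Let $z_t$ indicate that the marker is elected.

Let $k=k_0+h$.
Position $0$ has target $h$, and the private positions have target $\{0,1\}$.
An accepting run meets these requirements if we elect the filler whenever $z_t=0$.
The prices are $\rho-2$ at position $0$, $2$ at private positions, and $1$ elsewhere.
Every candidate then has price $\rho$.

\smallskip\noindent\emph{(O6).}
Start from the system for (O5).
Add position $0$ to every carrier, and complement the words of all markers and fillers.
The words now lie in $10^*1^*0^*$ and $01^*0101^*$.
Keep $k=k_0+h$, and give position $0$ the target $k_0$.
Then a solution elects exactly $h$ markers and fillers in total.

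Let $z_t$ now indicate that the marker is \emph{not} elected.
The markers and fillers contribute $h\mathbf1-\Pi_t+z_t\Pi_t$ to row $t$.
We therefore add $h\mathbf1-\Pi_t$ to the targets of each row $t$, and give the private positions the target $\{h-1,h\}$.
An accepting run meets these requirements if we elect the filler whenever $z_t=1$.
Change the price of position $0$ to $(\tau-1)\rho+2h-2>0$.
Every candidate then has price $\tau\rho+2h-2$.
\end{proof}

Lemmas~\ref{lem:target}, \ref{lem:x3c} and~\ref{lem:intervals} prove Theorem~\ref{thm:main}(a).
The reduction for (O1) does not use the reversed pattern.
So PAV is NP-hard even if every $V_a$ is an interval from which at most the second position is removed.

Lemma~\ref{lem:target} also explains the extra assumption in Theorem~\ref{thm:main}(c).

\begin{proposition}\label{prop:em}
The language $L=110^*10^*10^*11$ is hereditary, symmetric and obstruction-free.
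Exact Matching reduces in deterministic polynomial time to PAV on $L$-elections.
\end{proposition}
\begin{proof}
Every obstruction other than (O3) itself has a pattern that includes $1^*$, while words of $L$ have at most six ones.
Also $0011100\notin L$, which excludes (O3).

Suppose that we seek a perfect matching with $r$ red edges in a red-blue graph on $2k$ vertices.
Create one position for each color, followed by one for each vertex.
Each edge is a candidate approved at its color and its two endpoints.
All prices are $1$.
The targets are $r$ for red, $k-r$ for blue, and $1$ for each vertex.
The solutions are the desired matchings, and Lemma~\ref{lem:target} applies.
\end{proof}

\section{Conclusion and Future Work}

For hereditary symmetric languages and a given axis, seven obstructions and their complements decide whether PAV has an FPRAS, assuming $\mathrm{NP}\ne\mathrm{RP}$.
For those that are also extendable, they decide whether PAV is solvable in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$.
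In every tractable case, dominance reduces the problem to intervals, matchings and dynamic programming.

Three questions remain open.
First, we do not know the exact complexity of PAV on all obstruction-free languages that are not extendable.
A deterministic algorithm must overcome Proposition~\ref{prop:em}.
A randomized one would follow from a version of Theorem~\ref{thm:LL} for objectives encoded in binary.

Second, we do not classify languages that are not symmetric.
Our reduction for (O2) uses both the pattern and its reverse, so the list of obstructions may change.

Third, our algorithms cover all Thiele sequences, but our lower bounds require strict ones.
For Chamberlin--Courant and other sequences that are eventually constant, the dividing line is still to be determined.

\end{document}
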